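# Random Points in Convex Sets and Polynomials of Low Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a convex body in $\mathbb R^n$, with $n$ large, and let $N$ be the dimension of the space of polynomials of degree at most $d$, where $1\le d\le c\log n/\log\log n$. For $0<\delta<1$, we show that with high probability $6N/\delta^2$ independent uniform points of $K$ reproduce the mean square of every such polynomial within a factor $1\pm\delta$. The number of points required is determined up to a factor $1+o(1)$, and is the same for all bodies. Approximation of the inertia tensor corresponds to $d=1$.

Bourgain [6] showed that $C(\delta)n(\log n)^3$ random points of a symmetric convex body reproduce the mean square of every linear functional within a factor $1\pm\delta$. We replace the linear functionals by the space $\mathcal P_d$ of real polynomials of degree at most $d$, and find the threshold for the number of points.

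**Proposition.** *There are absolute constants $c>0$ and $n_0$ for which the following is true. Let $n\ge n_0$ and let $\mu$ be the uniform probability measure on a convex body in $\mathbb R^n$, or any probability measure on $\mathbb R^n$ with a log-concave density. Let*

$$1\le d\le \frac{c\log n}{\log\log n},\qquad N=\dim\mathcal P_d=\binom{n+d}{d}. \tag{1}$$

*Choose independent points $x_1,\dots,x_m$ with law $\mu$. Denote by $\lambda_+$ and $\lambda_-$ the maximum and minimum of $\frac1m\sum_i f(x_i)^2$ over all $f\in\mathcal P_d$ with $\int f^2d\mu=1$. If $m\ge N$, then with probability $>1-\exp(-n^{c/d})$,*

$$\Big|\lambda_\pm-\big(1\pm\sqrt{N/m}\,\big)^2\Big|\le n^{-c}\sqrt{N/m}. \tag{2}$$

*Further, let $0<\delta<1$ and $m_\delta=(1+\sqrt{1+\delta}\,)^2N/\delta^2$. With the same probability, the property*

$$(1-\delta)\int f^2d\mu<\frac1m\sum_{i=1}^m f(x_i)^2<(1+\delta)\int f^2d\mu\quad\text{for all } f\in\mathcal P_d\setminus\{0\} \tag{3}$$

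*holds if $m\ge(1+n^{-c})m_\delta$, in particular if $m\ge 6N/\delta^2$, and fails if $m\le(1-n^{-c})m_\delta$.*

For linear functionals, the logarithms in Bourgain's bound were removed by Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1], and the limits in (2), for $m$ proportional to $n$, are due to Chafaï and Tikhomirov [9]. For $d\ge2$ and a general body, the best bound I know to follow from earlier work is $m\ge C(d,\delta)N(\log N)^{2d}$. The Proposition removes these logarithms and gives the sharp constant. Remark 1 has a fuller comparison.

Throughout, $C$ stands for an absolute constant whose value may change, $\|\cdot\|_p$ is the $L^p$-norm of a random variable, and $\|A\|$ is the operator norm.

We start with a probabilistic statement in which convexity plays no role. Its hypothesis on quadratic forms involves only the operator norm.

**Lemma 1.** *Let $v$ be a random vector in $\mathbb R^N$ with $\mathbb E\,v\otimes v=\mathrm{Id}$. Let $p\ge4$ and $\varepsilon\ge\sqrt{p/N}$, and assume that*

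$$\|\langle Av,v\rangle-\operatorname{tr}A\|_p\le\varepsilon N\|A\|\quad\text{for all real symmetric }A, \tag{4}$$

$$\eta:=C_0\sqrt p\,\varepsilon^{1/56}\le1, \tag{5}$$

*where $C_0$ is a sufficiently large absolute constant. Let $v_1,\dots,v_m$ be independent copies of $v$, with $m\ge N$, and put $\gamma=\sqrt{N/m}$. Then, with probability at least $1-CN^2e^{-p}$, the extreme eigenvalues $\lambda_\pm$ of $S=\frac1m\sum v_i\otimes v_i$ satisfy*

$$|\lambda_\pm-(1\pm\gamma)^2|\le2\eta\gamma. \tag{6}$$

**Proof.** Put $\xi_i=v_i/\sqrt N$, $\xi=\xi_m$ and $\operatorname{tr}_N=\frac1N\operatorname{tr}$. By (4), $\|\,|\xi|^2-1\|_p\le\varepsilon\le1$. Define

$$H=\gamma\sum_{i=1}^m\xi_i\otimes\xi_i-(\gamma+\gamma^{-1}),\qquad H_t=H-t\,\xi\otimes\xi\quad(0\le t\le\gamma).$$

Since $S=1+\gamma^2+\gamma H$, we must show that the extreme eigenvalues of $H$ are within $2\eta$ of $\pm2$. The $\xi_i$ are exchangeable, and $H_\gamma$ is independent of $\xi$. Hence, for bounded continuous $g$,

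$$\mathbb E\langle g(H)\xi,\xi\rangle=\mathbb E\operatorname{tr}_N\big[(1+\gamma^2+\gamma H)g(H)\big],\qquad \mathbb E\langle g(H_\gamma)\xi,\xi\rangle=\mathbb E\operatorname{tr}_Ng(H_\gamma). \tag{7}$$

Let $\nu_t$ be the spectral measure defined by $\int g\,d\nu_t=\langle g(H_t)\xi,\xi\rangle$. Set

$$\beta=p/\eta,\qquad \omega=c_1(\eta/\beta)^4=c_1C_0^8\,\varepsilon^{1/7}, \tag{8}$$

where $c_1\in(0,1)$ is a small absolute constant, chosen before $C_0$.

We first approximate $\nu_t$ by the usual resolvent method (cf. [3], [18]). Let $z=x+i\omega$ with $|x|\le4$, and write

$$R_t=(H_t-z)^{-1},\quad U_t=\int\frac{d\nu_t(a)}{a-z},\quad U=U_0,\quad u=\mathbb EU,\quad s=\mathbb EU_\gamma .$$

Then $|U_t|\le|\xi|^2/\omega$ and $|u|\le 1/\omega$. The resolvent identity gives

$$U=U_t(1-tU),\qquad (1-tU)(1+tU_t)=1. \tag{9}$$

It also shows that deleting a summand $\gamma\,\xi_i\otimes\xi_i$ changes the normalized trace of the resolvent by at most $\gamma|\xi_i|^2/(N\omega^2)$. Apply the inequality $\|\sum D_i\|_p^2\le p\sum\|D_i\|_p^2$ to the martingale differences $D_i$ of $\operatorname{tr}_NR_\gamma$. We get

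$$\|\operatorname{tr}_NR_\gamma-s\|_p\le\frac{C\gamma\sqrt{pm}}{N\omega^2}\le\frac{C\varepsilon}{\omega^2}.$$

Using (4), conditionally on $H_\gamma$, for the real and imaginary parts of $R_\gamma$, we conclude that

$$\|U_\gamma-s\|_p\le C\varepsilon\omega^{-2}. \tag{10}$$

Taking expectations in (9) with $t=\gamma$ now yields

$$u=s(1-\gamma u)+r,\qquad |r|\le C\gamma\varepsilon\omega^{-3}. \tag{11}$$

On the other hand, (7) with $g(a)=1/(a-z)$ yields

$$u=\gamma+(1+\gamma^2+\gamma z)s+O(\gamma\varepsilon\omega^{-2}). \tag{12}$$

Multiply (12) by $1-\gamma u$, eliminate $s$ by (11), and divide by $\gamma$. The result is

$$u^2+zu+1=O(\varepsilon\omega^{-3}).$$

The roots of this quadratic are $\sigma$ and $-z-\sigma$, where $\sigma(z)=\int(a-z)^{-1}d\pi_0(a)$ and $\pi_0$ is the semicircle law on $[-2,2]$. Both $u$ and $\sigma$ have nonnegative imaginary part, so $|u+z+\sigma|\ge\omega$. Thus $|u-\sigma|\le C\varepsilon\omega^{-4}$. By (9) and (11),

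$$U-u=(1-\gamma U)\big[(1-\gamma u)(U_\gamma-s)-r\big],$$

so (10) and Hölder's inequality give $\|U-\sigma\|_{p/2}\le C\varepsilon\omega^{-4}$. Consider the event

$$\Omega=\Big\{\big||\xi|^2-1\big|\le\omega,\quad\int_{-4}^4|U-\sigma|(x+i\omega)\,dx\le\omega^3\Big\}.$$

By the inequalities of Minkowski and Markov, and by (8) with $C_0$ large,

$$\mathbb P(\Omega^c)\le(\varepsilon/\omega)^p+(C\varepsilon/\omega^7)^{p/2}\le e^{-2p}. \tag{13}$$

Since $|\sigma|<1$ off $[-2,2]$, the function $\sigma_t=\sigma/(1-t\sigma)$ is analytic there. It is real on $\mathbb R\setminus[-2,2]$, preserves the upper half-plane, and is asymptotic to $-1/z$. It is therefore the Stieltjes transform of a probability measure $\pi_t$ on $[-2,2]$. By (9),

$$U_t-\sigma_t=(U-\sigma)(1+tU_t)(1+t\sigma_t).$$

Hence, on $\Omega$, we have $\int_{-4}^4|U_t-\sigma_t|\,dx\le6\omega$ for all $t\in[0,\gamma]$.

Let $\varphi:\mathbb R\to[0,\beta]$ be $\beta^2$-Lipschitz. Convolution with the Poisson kernel at height $\omega$ changes $\varphi$ uniformly by at most $C\beta^2\sqrt\omega$. Also $\int_{|x|>4}\operatorname{Im}\sigma_t\,dx\le C\omega$. So, on $\Omega$,

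$$\int\varphi\,d\nu_t\ge\frac1\pi\int_{-4}^4\varphi\operatorname{Im}U_t\,dx-C\beta^2\sqrt\omega\ge\int\varphi\,d\pi_t-C\beta^2\sqrt\omega .$$

The same applies to $\beta-\varphi$, and the masses of $\nu_t$ and $\pi_t$ differ by at most $\omega$. For $c_1$ small, it follows that on $\Omega$, for all such $\varphi$ and all $t\in[0,\gamma]$,

$$\Big|\int\varphi\,d\nu_t-\int\varphi\,d\pi_t\Big|\le\frac{\eta^2}{100}. \tag{14}$$

Take $t=0$ and $\varphi(a)=\min\{1,(\pm a-2+2\eta)_+/\eta\}$. Since $\pi_0[2-\eta,2]\ge\eta^{3/2}/6$, we get $\int\varphi\,d\nu_0>0$. Thus, on $\Omega$, the matrix $H$ has an eigenvalue above $2-2\eta$ and one below $-2+2\eta$.

It remains to exclude eigenvalues outside $[-2-2\eta,2+2\eta]$. An additive error as in (14) cannot detect a single eigenvalue, so we compare the two quantities in (7) multiplicatively. Put

$$a_0=2+\eta,\qquad g(a)=\frac1{1+e^{-\beta(a-a_0-\eta)}},\qquad\varphi(b)=\frac1{\max\{1/\beta,\ a_0-b\}}.$$

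This $\varphi$ is admissible in (14). We have $0<g'\le\beta g$ and $g(a)\le e^{-p}e^{\beta(a-a_0)}$. Let $g[a,b]$ be the divided difference of $g$, with $g[a,a]=g'(a)$. For $a\ge b$ it is at most $g(a)\min\{\beta,1/(a-b)\}$. Separating the cases $\max(a,b)\ge a_0$ and $\max(a,b)<a_0$, we obtain for all $a,b$

$$0\le g[a,b]\le g(a)\varphi(b)+g(b)\varphi(a)+\beta e^{-p}. \tag{15}$$

Let $I_\pm(t)=\langle g(\pm H_t)\xi,\xi\rangle$. The formula for the derivative of a function of a symmetric matrix gives

$$\mp I_\pm'(t)=\iint g[\pm a,\pm b]\,d\nu_t(a)\,d\nu_t(b). \tag{16}$$

Since $-\sigma(a_0)=\sigma(-a_0)\in(0,1)$, for $t<1$ we have

$$\int\varphi(\pm b)\,d\pi_t(b)\le\mp\sigma_t(\pm a_0)\le\frac1{1\pm t}.$$

Consequently, by (14)–(16), on $\Omega$,

$$\mp I_\pm'(t)\le\Big(\frac2{1\pm t}+\frac\eta{50}\Big)I_\pm(t)+4\beta e^{-p}.$$

Put $b_\pm=(1\pm\gamma)^2e^{\pm\gamma\eta/50}$. Gronwall's inequality on $[0,\gamma]$ shows that on $\Omega$

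$$\pm\big(I_\pm(0)-b_\pm I_\pm(\gamma)\big)\le C\gamma\beta e^{-p}. \tag{17}$$

(For $\gamma=1$ and the lower sign this is trivial, as $b_-=0$.)

Off $\Omega$, (16) still gives $|I_\pm'|\le\beta|\xi|^4$. Since $b_-\le1\le b_+$, the left side of (17) is then at most $\gamma\beta|\xi|^4$. By (13), $\mathbb E|\xi|^4\mathbf 1_{\Omega^c}\le4e^{-p}$. Therefore (17) holds in expectation, with a larger $C$.

Now use (7). Because $H_\gamma\le H$ and $g$ is increasing,

$$\operatorname{tr}g(H_\gamma)\le\operatorname{tr}g(H),\qquad \operatorname{tr}g(-H_\gamma)\ge\operatorname{tr}g(-H).$$

Moreover $b_+\le1+\gamma^2+\gamma a_0$ and $b_-\ge1+\gamma^2-\gamma a_0$. After division by $\gamma$ we arrive, for both signs, at

$$\mathbb E\operatorname{tr}_N\big[(\pm H-a_0)\,g(\pm H)\big]\le C\beta e^{-p}. \tag{18}$$

The function $(a-a_0)g(a)$ is at least $-e^{-p}$ everywhere, and at least $\eta/2$ for $a\ge2+2\eta$. Hence

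$$\mathbb P\big(\|H\|\ge2+2\eta\big)\le CN\beta\eta^{-1}e^{-p}\le CN^2e^{-p},$$

since $\beta/\eta\le\varepsilon^{-1/28}\le N$. □

To verify (4) for polynomials we need two known facts. Let $X$ be a log-concave random vector in $\mathbb R^n$, $n\ge3$, with law $\mu$. Assume it is isotropic, meaning that $\mathbb EX=0$ and $\mathbb EX\otimes X=\mathrm{Id}$.

The first fact is the Carbery–Wright inequality [8, Theorem 8], in the form

$$\|f(X)\|_q\le(Cdq)^d\operatorname{med}|f(X)|\qquad(f\in\mathcal P_d,\ q\ge1). \tag{19}$$

The second is Klartag's bound [14] for the Poincaré constant. For locally Lipschitz $f$,

$$\operatorname{Var}f(X)\le\kappa\,\mathbb E|\nabla f(X)|^2,\qquad\kappa=C\log n . \tag{20}$$

(An absolute bound for $\kappa$ is now available [5], but is not needed here.) Suppose $f(X)$ has median $0$. Applying (20) to $\operatorname{sign}(f)|f|^{q/2}$ and using Hölder's inequality gives the standard consequence

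$$\|f(X)-\operatorname{med}f(X)\|_q\le q\sqrt\kappa\,\big\|\,|\nabla f(X)|\,\big\|_q\qquad(q\ge2). \tag{21}$$

We also want a reverse estimate, bounding the derivatives of a polynomial by its norm. It will come from the next lemma, at the cost of discarding a small proportion of the variables.

**Lemma 2.** *Let $X$ be as above and let $1\le k<n/2$ be an integer. There is a subspace $F$ of codimension $2k$ such that, for all $h\in F$ and all Borel sets $E\subset F$,*

$$\big|\mathbb P(P_FX+h\in E)-\mathbb P(P_FX\in E)\big|\le\tau|h|,\qquad\tau=C\sqrt\kappa\,(n/k)^{3/2}. \tag{22}$$

**Proof.** Let $G_n$ denote a standard Gaussian vector in $\mathbb R^n$, independent of $X$. It suffices to treat $\sqrt{1-t}\,X+\sqrt t\,G_n$ and let $t\to0$. Indeed, the subspaces have a convergent subsequence, and total variation distance is lower semicontinuous under weak convergence. We may thus assume that $X$ and its marginals have smooth positive densities which, together with their gradients, decay exponentially.

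Let $e^{-V}$ be the density of $X$ and put

$$\Lambda(w)=\log\mathbb Ee^{\langle w,X\rangle}\in[0,\infty].$$

Fix $x$. A change of variables, the convexity of $V$ and Jensen's inequality give

$$\begin{aligned}e^{\Lambda(w)}&=2^{-n}\int e^{\langle w,x+z\rangle/2-V((x+z)/2)}dz\\&\ge2^{-n}\,\mathbb E\,e^{(\langle w,x+X\rangle+V(X)-V(x))/2}\ \ge\ 2^{-n}e^{(\langle w,x\rangle+\mathbb EV(X)-V(x))/2}.\end{aligned}$$

Thus $\langle w,x\rangle\le2\Lambda(w)+2n\log2+V(x)-\mathbb EV(X)$, and therefore

$$\mathbb E\sup\{\langle w,X\rangle:\Lambda(w)\le n\}\le4n. \tag{23}$$

Set

$$\ell=\lceil16\kappa n/k\rceil,\qquad \rho=16n\sqrt{\ell/k},\qquad T=\{\theta:|\theta|\le1,\ \Lambda(\rho\theta)\le n\}.$$

The set $T$ is compact and contains $0$. Its support function $h_T$ is sublinear and $1$-Lipschitz, and $\mathbb Eh_T(X)\le4n/\rho$ by (23).

By a theorem of Courtade, Fathi and Pananjady [12, Theorem 4.1], (20) implies that the normalized sum of $\ell$ independent copies of $X$ is within $\sqrt{\kappa n/\ell}$ of $G_n$ in the quadratic Wasserstein distance. Hence

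$$\mathbb Eh_T(G_n)\le\frac{4n\sqrt\ell}\rho+\sqrt{\frac{\kappa n}\ell}\le\frac{\sqrt k}2<\mathbb E|G_k|. \tag{24}$$

(Finer comparisons of this kind are developed by Brazitikos [7].) If $T\cap S^{n-1}$ is nonempty, Gordon's inequality [13] for a $k\times n$ standard Gaussian matrix $\Gamma$ gives

$$\mathbb E\min_{\theta\in T\cap S^{n-1}}|\Gamma\theta|\ge\mathbb E|G_k|-\mathbb Eh_T(G_n)>0 .$$

So in any case some subspace $F_1$ of codimension $k$ misses $T\cap S^{n-1}$. This means that $\Lambda>n$ on the sphere of radius $\rho$ in $F_1$. Since $\Lambda$ is convex and $\Lambda(0)=0$,

$$|w|\le\rho\,\big(1+\Lambda(w)/n\big)\quad\text{for all }w\in F_1. \tag{25}$$

Let $e^{-W}$ be the density of $Y=P_{F_1}X$. By Prékopa's theorem $W$ is convex. For $y,z\in F_1$,

$$W(z)-W\big(\tfrac{y+z}2\big)\ge W\big(\tfrac{y+z}2\big)-W(y)\ge\tfrac12\langle\nabla W(y),z-y\rangle .$$

It follows that $\int_{F_1}e^{\langle\nabla W(y),z-y\rangle/2-W(z)}dz\le2^n$, that is,

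$$\Lambda\big(\tfrac12\nabla W(y)\big)\le\tfrac12\langle\nabla W(y),y\rangle+n\log2 .$$

Integration by parts gives $\mathbb E\langle\nabla W(Y),Y\rangle=n-k$. So, by (25), the vector $Z=\nabla W(Y)$ satisfies $\mathbb E|Z|\le6\rho$.

The positive semidefinite operator $Q=\mathbb E\,(Z\otimes Z/|Z|)$ on $F_1$, where $0/0=0$, has trace at most $6\rho$. Let $F$ be the orthogonal complement in $F_1$ of $k$ leading eigenvectors of $Q$. For a unit vector $\theta\in F$, the Cauchy–Schwarz inequality gives

$$\int_{F_1}|\partial_\theta e^{-W}|=\mathbb E|\langle Z,\theta\rangle|\le\big(\langle Q\theta,\theta\rangle\operatorname{tr}Q\big)^{1/2}\le\frac{6\rho}{\sqrt k}\le\tau .$$

Translation by $h\in F$ therefore changes the density of $Y$ by at most $\tau|h|$ in $L^1$. Projecting onto $F$ gives (22). □

Give $\mathcal P_d$ the inner product of $L^2(\mu)$, and write $|\cdot|$ for the corresponding norm. Define $\Phi(x)\in\mathcal P_d$ by

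$$\langle f,\Phi(x)\rangle=f(x)\quad\text{for all }f\in\mathcal P_d. \tag{26}$$

Then $\mathbb E\,\Phi(X)\otimes\Phi(X)=\mathrm{Id}$.

**Lemma 3.** *Let $X$ be as above, $d\ge1$ and $p\ge1$. Assume that*

$$\varepsilon:=(C_1dp)^d\,n^{-1/8}\log n\le1, \tag{27}$$

*where $C_1$ is a sufficiently large absolute constant. Then $v=\Phi(X)$ satisfies (4), with $N=\dim\mathcal P_d$.*

**Proof.** Take $k=\lceil n^{3/4}\rceil$. Condition (27) forces $n$ to be large, so $k<n/2$. Let $F$ be given by Lemma 2; thus $\tau\le C\sqrt\kappa\,n^{3/8}$. Write $\mathcal P_j(F)$ for the space of polynomials of degree at most $j$ that depend only on $P_Fx$. We claim that

$$\|\partial_\theta f(X)\|_2\le M\|f(X)\|_2\quad\text{for }f\in\mathcal P_d(F),\ |\theta|=1,\qquad\text{where } M=(Cd)^d\tau . \tag{28}$$

(The variation of a log-concave measure under shifts is also used to study polynomials by Kosov [16].)

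We may assume that $\theta\in F$ and $\|f(X)\|_2=1$. Put $h=1/(8d(d+1)\tau)$. By Chebyshev's inequality and (22), with probability at least $3/4$,

$$|f(X+jh\theta)|\le\sqrt{8(d+1)}\quad\text{for all }j=0,\dots,d .$$

If $\Delta f=f(\cdot+h\theta)-f$, then $h\,\partial_\theta f=\sum_{j=1}^d(-1)^{j-1}\Delta^jf/j$. Hence $\operatorname{med}|\partial_\theta f(X)|\le C^d\tau$, and (28) follows from (19).

We now iterate (21) over the degree, in the spirit of Adamczak and Wolff [2]. For $0\le j\le d$, let $\Psi_j(x)$ be the orthogonal projection of $\Phi(x)$ onto $\mathcal P_j(F)$, and let $N_j=\binom{n+j}j$. Then $\mathbb E|\Psi_j(X)|^2\le N_j$. For $j\ge1$ we have $N_{j-1}\le dN_j/n$, and (28) gives, for every unit vector $\theta$,

$$|\partial_\theta\Psi_j(x)|=\sup\big\{|\partial_\theta f(x)|:f\in\mathcal P_j(F),\ \|f(X)\|_2\le1\big\}\le M|\Psi_{j-1}(x)| .$$

Let $B$ be an operator on $\mathcal P_d$ with $\|B\|\le1$. The gradient of $x\mapsto|B\Psi_j(x)|$ has length at most $M|\Psi_{j-1}(x)|$. Omitting the argument $X$, we get from (21)

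$$\big\|\,|B\Psi_j|-\operatorname{med}|B\Psi_j|\,\big\|_{2p}\le2p\sqrt\kappa\,M\,\big\|\,|\Psi_{j-1}|\,\big\|_{2p}. \tag{29}$$

For $C_1$ large,

$$\alpha:=2p\sqrt\kappa\,M\sqrt{d/n}\le\varepsilon/100 .$$

We have $|\Psi_0|=1$ and $\operatorname{med}|B\Psi_j|\le\sqrt{2N_j}$. Since $\sqrt2+3\alpha\le3$, induction using (29) with $B=\mathrm{Id}$ shows that $\|\,|\Psi_j|\,\|_{2p}\le3\sqrt{N_j}$ for all $j\le d$. Returning to general $B$, and writing $b=\operatorname{med}|B\Psi_d|\le\sqrt{2N}$, we obtain

$$\big\|\,|B\Psi_d|-b\,\big\|_{2p}\le3\alpha\sqrt N. \tag{30}$$

The discarded variables are handled by counting dimensions. Let $f_1,\dots,f_L$ be an orthonormal basis of the orthogonal complement of $\mathcal P_d(F)$ in $\mathcal P_d$. In coordinates adapted to $F$, at most $2kN_{d-1}$ monomials of degree at most $d$ involve a coordinate of $F^\perp$. So $L\le2kdN/n$. As $|\Phi-\Psi_d|^2=\sum f_i^2$, (19) implies

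$$\big\|\,|\Phi-\Psi_d|\,\big\|_{2p}\le\Big(\sum_{i\le L}\|f_i(X)\|_{2p}^2\Big)^{1/2}\le(Cdp)^d\sqrt L\le\frac{\varepsilon\sqrt N}{100}. \tag{31}$$

By (30) and (31), $\|\,|B\Phi|-b\|_{2p}\le\varepsilon\sqrt N/25$. Hölder's inequality then gives $\|\,|B\Phi|^2-b^2\|_p\le\varepsilon N/8$. Since $\mathbb E|B\Phi|^2=\operatorname{tr}B^*B$,

$$\big\|\,|B\Phi|^2-\operatorname{tr}B^*B\,\big\|_p\le\varepsilon N/4 .$$

A symmetric $A$ with $\|A\|\le1$ is a difference of two operators of the form $B^*B$ with $\|B\|\le1$, and (4) follows. □

We can now prove the result stated at the beginning, with an explicit exponent that has not been optimized.

**Proposition.** *Let $c=1/4000$ and $n\ge n_0$. Let $\mu$ have a log-concave density on $\mathbb R^n$, and assume (1). If $m\ge N$ and $\gamma=\sqrt{N/m}$, then with probability $>1-\exp(-n^{c/d})$,*

$$|\lambda_\pm-(1\pm\gamma)^2|\le n^{-4c}\gamma. \tag{32}$$

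*For $0<\delta<1$, with the same probability, (3) holds if $m\ge(1+n^{-c})m_\delta$ and fails if $m\le(1-n^{-c})m_\delta$.*

**Proof.** Invertible affine maps preserve $\mathcal P_d$, so we may take $\mu$ isotropic. By (26), $\lambda_\pm$ are the extreme eigenvalues of $S=\frac1m\sum\Phi(x_i)\otimes\Phi(x_i)$.

Put $p=n^{4c/d}$. For $n_0$ large, (1) gives

$$(\log n)^4\le p\le n^{1/1000},\qquad(C_1dp)^d\le(\log n)^dn^{4c}\le n^{5c},\qquad\log N\le(\log n)^2 .$$

The quantity in (27) is then at most $n^{-1/9}$. By Lemma 3, (4) holds with $\varepsilon=n^{-1/9}$. Also $\varepsilon\ge\sqrt{p/N}$, and the number $\eta$ in (5) satisfies

$$2\eta\le2C_0\,n^{1/2000-1/504}\le n^{-4c}.$$

Lemma 1 therefore gives (32) outside an event of probability at most

$$CN^2e^{-p}<\exp(-p^{1/4})=\exp(-n^{c/d}).$$

Property (3) says that $\|S-\mathrm{Id}\|<\delta$. By (32),

$$(1-n^{-4c})(2\gamma+\gamma^2)\le\|S-\mathrm{Id}\|\le(1+n^{-4c})(2\gamma+\gamma^2). \tag{33}$$

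The number $\gamma_\delta=\sqrt{N/m_\delta}=\sqrt{1+\delta}-1$ satisfies $2\gamma_\delta+\gamma_\delta^2=\delta$.

If $m\ge(1+n^{-c})m_\delta$, the right side of (33) is at most $(1+n^{-4c})(1+n^{-c})^{-1/2}\delta<\delta$. This includes $m\ge6N/\delta^2$, because $(1+\sqrt2)^2<6$.

If $N\le m\le(1-n^{-c})m_\delta$, the left side of (33) is at least $(1-n^{-4c})(1-n^{-c})^{-1/2}\delta>\delta$. Finally, if $m<N$, some nonzero $f\in\mathcal P_d$ vanishes at every $x_i$, and (3) fails. □

**Remark 1.** For linear functionals and $m$ proportional to $n$, more precise information than (2) is known: eigenvalue rigidity (Bao and Xu [4]) and the Tracy–Widom law (Chen and Lyu [10]). The improvement claimed here concerns $d\ge2$.

In that case (19) bounds $\max_i|\Phi(x_i)|^2$ by $C(d)N(\log m)^{2d}$ with high probability. Rudelson's inequality [19] then yields (3) for $m\ge C(d,\delta)N(\log N)^{2d+1}$; compare the least squares estimates of Cohen, Davenport and Leviatan [11]. Tikhomirov's theorem [20] lowers the exponent to $2d$. For special distributions, such as the sphere and product measures, related spectral results in the regime $m\asymp n^d$ have been obtained in work on kernel matrices, for instance [15], [17].

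The sharp linear theory does not apply directly to $\Phi(X)$. The upper-edge arguments in [4], [9] and [10] require that a projection of large rank $r$ rarely have squared length much above $r$. For the isotropic cube and $d=2$, project $\Phi(X)$ onto the span of the products of the first coordinate with each of the others. The rank is $n-1$, and the squared length $X_1^2\sum_{j\ge2}X_j^2$ exceeds $2n$ with probability bounded away from zero. Lemma 1 is designed to tolerate such projections.

**Remark 2.** For every $n$ and $d$, property (3) holds with probability $>1-\exp(-n^{c/d})$ once $m\ge C(d)N/\delta^2$. Indeed, for given $d$ the Proposition leaves out only finitely many $n$. For these, (19) gives

$$\mathbb E\|S-\mathrm{Id}\|_{HS}^2\le\frac1m\,\mathbb E|\Phi(X)|^4\le\frac{C(d)}m,$$

and Chebyshev's inequality suffices.

An absolute constant is impossible without some restriction on $d$. On the interval $[-1,1]$, the classical estimate for the Legendre kernel is $|\Phi(x)|^2\asymp d/(\sqrt{1-x^2}+1/d)$. With probability at least $1-1/e$, some $x_i$ lies within $1/m$ of an endpoint. For $m\le d^2$ this gives $\lambda_+\ge\max_i|\Phi(x_i)|^2/m\ge d/(C\sqrt m)$, so at least a constant multiple of $N^2$ points is needed.

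**Remark 3.** I do not know the largest admissible range of $d$ for general bodies. For the cube, the proof reaches a power of $n$.

Let $\mathbb E_i$ denote integration in the $i$-th coordinate. The one-dimensional $L^2$ Markov inequality and the Legendre expansion give, for $f\in\mathcal P_d$,

$$\mathbb E|\nabla f|^2\le Cd^4\sum_i\mathbb E(f-\mathbb E_if)^2\le Cd^5\,\mathbb Ef^2 .$$

So (28) holds with $F=\mathbb R^n$ and $M=Cd^{5/2}$, and the term (31) is absent. Taking $p=n^{1/1000}$ and $\varepsilon=n^{-1/9}$, we obtain (32) for the cube for all $d\le n^{1/2000}$, $m\ge N$ and large $n$, with probability $>1-\exp(-n^c)$.
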